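# The Cost of Robustness at Every Depth: Tight Size–Depth Trade-offs for Robust Memorization in ReLU Nets

Claude

*Autonomous unpublished manuscript*

## Abstract

A network robustly memorizes $N$ labeled points in $\mathbb R^d$ if it returns the correct label on a ball around each point, whose radius is a fraction $\rho$ of the largest feasible one. Kim, Moon and Yun bounded the size of such ReLU networks, leaving a polynomial gap for all but the smallest $\rho$. We determine how size trades off against depth. Put $\kappa=1+\rho^2d$. For every $\rho$ and arbitrary real weights, depth $L$ requires $\Omega(\kappa N/(L\log(Nd)))$ nonzero parameters. For $\rho$ bounded away from $1$, we construct exact robust memorizers of depth $\tilde O(L)$ with $\tilde O(d+\kappa N/L)$ nonzero parameters, for every $L\le\sqrt N$. Over a polynomial range of widths $W\ge\kappa$, the optimal depth is $\tilde\Theta(\sqrt{\kappa N}/W)$. In particular, once $N$ exceeds a fixed power of $d$, a total of $\tilde O(\kappa^{3/2}\sqrt N)$ parameters suffices, zeros included. This replaces the earlier $\tilde O(\kappa^2N)$ and is optimal among networks whose hidden layers have equal width.

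## 1 Introduction

The size needed for ordinary memorization is well understood. A ReLU network of depth $L\le\sqrt N$ can fit $N$ separated points with $\tilde O(N/L)$ parameters [Vardi et al., 2022], and VC-dimension bounds show that this is optimal [Bartlett et al., 2019]. For width $W$, the corresponding condition is $W^2L^2\approx N$ [Yang and Yang, 2026].

**Robust memorization** asks for more. If differently labeled points are at least $2\epsilon$ apart, the network must be correct throughout the ball of radius $\rho\epsilon$ around each of them. We ask what the two laws above become under this requirement. In both, $N$ is replaced by $\kappa N$, where
$$\kappa:=1+\rho^2d .$$

### 1.1 What Is Known So Far?

**Existing Lower Bounds.** Li et al. [2022] obtained the bound $\Omega(\sqrt{Nd})$ for $\rho$ near $1$. The closest work to ours is Kim et al. [2025], whose Theorem 3.1 gives
$$P=\Omega\Big((1+\rho^2\min\{N,d\})\,d+\min\{(1-\rho^2)^{-1/2},\sqrt d\}\sqrt N\Big).\tag{1}$$
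For fixed $\rho<1$ and $N\ge d^4$, this has the same order as the bound without robustness.

Two related problems point to a larger cost. Goswami et al. [2017] use concentration of measure to bound the number of *bits* in a filter that must accept every point near a stored set. Bubeck and Sellke [2021] use it to show that *Lipschitz* interpolation with polynomially bounded weights needs about $Nd/L$ parameters. Shmalo [2026] removes their weight restriction for two layers. These results do not cover deep robust memorizers, which may have arbitrary real weights and any Lipschitz constant.

**Existing Upper Bounds.** After the constructions of Yu et al. [2024] and Egosi et al. [2025], Theorem 4.2 of Kim et al. [2025] gave, up to an additive $\tilde O(d)$,
$$P=\begin{cases}\tilde O(\sqrt N)&\text{if }\rho\le \frac1{5N\sqrt d},\\[2pt] \tilde O(Nd^{1/4}\rho^{1/2})&\text{if }\frac1{5N\sqrt d}<\rho\le\frac1{5\sqrt d},\\[2pt] \tilde O(Nd^2\rho^4)=\tilde O(\kappa^2N)&\text{if }\rho>\frac1{5\sqrt d}.\end{cases}\tag{2}$$
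The second construction may err on a small part of each ball. The third has width $\tilde O(\kappa)$ and depth $\tilde O(N)$.

### 1.2 Summary of Contribution

- **Necessary Conditions.** For all $N,d,\rho$, some dataset forces the product of depth and number of nonzero parameters to be $\Omega(\kappa N/\log(Nd))$ (Theorem 3.1).
- **Sufficient Conditions.** For $\rho$ bounded away from $1$, we attain this bound at every depth up to $\sqrt N$, apart from an additive $d$. We also give narrow networks that attain it when zero entries are counted. All constructions are correct on the whole of every ball (Theorem 4.1).

The table lists the resulting optimal orders, up to logarithms. Corollary 4.2 gives their ranges of validity.

| Quantity | No robustness | Robustness ratio $\rho$ |
|---|---|---|
| Nonzero parameters at depth $L$ | $N/L$ | $\kappa N/L$ |
| Depth at width $W\ge\kappa$ | $\sqrt N/W$ | $\sqrt{\kappa N}/W$ |
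| All parameters, equal hidden widths | $\sqrt N$ | $\kappa^{3/2}\sqrt N$ |

## 2 Preliminaries

### 2.1 Notation

We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm, $\mathbf 1$ for the all-ones vector, and $\log$ for the binary logarithm. Let $\sigma(t)=\max\{t,0\}$ and $\operatorname{clip}(t)=\sigma(t)-\sigma(t-1)$.

For the upper bounds we fix an arbitrary $\rho_0\in(0,1)$ and assume $\rho\le\rho_0$. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ suppress constants depending on $\rho_0$ and factors polylogarithmic in $N$, $d$ and the spread $R$ defined next.

### 2.2 Dataset and Robust Memorization

We use the setting of Kim et al. [2025]. For $N\ge C\ge2$, let $\mathbf D_{d,N,C}$ consist of the datasets $\mathcal D=\{(x_i,y_i)\}_{i\in[N]}\subset\mathbb R^d\times[C]$ with distinct points and every label present.

**Definition 2.1.** The *separation* and the *spread* of $\mathcal D$ are
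$$\epsilon_{\mathcal D}=\tfrac12\min_{y_i\ne y_j}\|x_i-x_j\|,\qquad R=\max_{i,j}\|x_i-x_j\|/\epsilon_{\mathcal D}.$$

**Definition 2.2.** For $\rho\in(0,1)$, a function $f$ *$\rho$-robustly memorizes* $\mathcal D$ if $f(x)=y_i$ whenever $\|x-x_i\|<\rho\epsilon_{\mathcal D}$.

Logarithms of the spread also occur in the proofs of (2). No bound sublinear in $N$ can be independent of the spread [Sontag, 1997].

### 2.3 ReLU Neural Network

A network of depth $L$ is a composition of $L$ affine maps, with $\sigma$ applied coordinatewise between consecutive maps. If the layer dimensions are $d_0=d,d_1,\dots,d_L=1$, its width is $\max_{0<l<L}d_l$ and its number of parameters is
$$P=\sum_{l=1}^L(d_{l-1}+1)d_l .$$
This is the count in (1) and (2). We write $P_0\le P$ for the number of nonzero parameters.

## 3 Necessary Number of Parameters at a Given Depth

**Theorem 3.1.** *There is an absolute constant $c>0$ with the following property. For all $d\ge1$, $N\ge2$ and $\rho\in(0,1)$, there is $\mathcal D\in\mathbf D_{d,N,2}$ of spread at most $3N$ such that, for every $L$, every depth-$L$ network that $\rho$-robustly memorizes $\mathcal D$ satisfies*
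$$P\ \ge\ P_0\ \ge\ \frac{c\,\kappa N}{L\log(Nd)}.$$

The proof is in Appendix A. It permits skip connections and architectures that depend on the dataset, and it uses only the side of $3/2$ on which the output lies. It has two ingredients.

**First Ingredient: Few Families of Networks.** A *template* is a directed acyclic graph with $d+1$ sources, which carry the input coordinates and the constant $1$. Its other nodes, called units, each have an incoming edge, and one of them is the output. Given edge weights $\theta$, unit $a$ forms the weighted sum $z_a(x;\theta)$ of its incoming values and passes on $\sigma(z_a)$. The depth is the number of edges in a longest path.

A set $\mathcal C$ of weight vectors *decides* $x$ if $1[z_{\rm out}(x;\theta)>0]$ is the same for all $\theta\in\mathcal C$.

**Proposition 3.2.** *Consider a template with $P$ edges and depth $L$, and a probability measure $\nu$ on $\mathbb Z^d\cap[-B,B]^d$, where $B\ge2$ is an integer. Then $\mathbb R^P$ is covered by $\exp(O(PL\log(PdB)))$ sets, each of which decides a set of inputs of $\nu$-measure at least $3/4$.*

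This is a bracketing estimate: all networks in a family agree on one common set of inputs. An ordinary cover would not suffice. Its networks could disagree with their representative on small sets of their own, and those sets could contain all the robustness balls.

**Second Ingredient: Each Family Serves Few Datasets.** A set on which the prediction is fixed must avoid the balls of the other class. The following standard consequence of concentration makes this unlikely.

**Proposition 3.3.** *Let $G=4d$ and $Q=\{0,\dots,2G-1\}^d$, and let $X\subseteq Q$ have $|X|\ge|Q|/4$. For $u$ uniform on $Q$ and an absolute constant $c_1>0$,*
$$\Pr\big[\operatorname{dist}(u,X)\ge\rho G\sqrt d/2\big]\le e^{-c_1\kappa}.$$

## 4 Sufficient Number of Parameters at a Given Depth

**Theorem 4.1.** *For each $\rho_0\in(0,1)$ there is $c>0$ such that the following holds for all $\rho\in(0,\rho_0]$ and all $\mathcal D\in\mathbf D_{d,N,C}$. In each case below, a network of the stated size $\rho$-robustly memorizes $\mathcal D$.*

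*(i) For any integer $1\le h\le\sqrt N$: depth $\tilde O(h)$ and $P_0=\tilde O(d+\kappa N/h)$.*

*(ii) For any $\kappa\le W\le2N^c$: width $\tilde O(W)$ and depth $\tilde O(\sqrt{\kappa N}/W)$.*

*(iii) If $\rho\le c/\log^3(Nd)$, for any $W\ge\kappa$: width $\tilde O(W)$ and depth $\tilde O(\kappa+\sqrt{\kappa N}/W)$.*

*In (ii) and (iii), the first hidden layer has width $\tilde O(\kappa)$.*

The proof is in Appendix B. Together with Theorem 3.1 it gives matching bounds. As above, width and depth budgets are understood up to polylogarithmic factors.

**Corollary 4.2.** *Let $d\ge4$, $N\ge d^2$ and $\rho\le\rho_0$. Call $W\ge\kappa$ admissible if $W\le2N^c$, or if $\rho\le c/\log^3(Nd)$ and $W\le\sqrt{N/\kappa}$. In the worst case over datasets in $\mathbf D_{d,N,2}$ of spread at most $10N$:*

*(a) At depth $L\le\sqrt N$, the optimal $P_0$ is $\tilde\Theta(\kappa N/L)$.*

*(b) At an admissible width $W$, the optimal depth is $\tilde\Theta(\sqrt{\kappa N}/W)$. At that depth, the optimal $P$ over all architectures is $\tilde\Theta(W\sqrt{\kappa N})$.*

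*(c) If $\kappa$ is admissible, the optimal $P$ over networks of any depth with equal hidden widths is $\tilde\Theta(\kappa^{3/2}\sqrt N)$.*

The hypothesis of (c) holds for all $\rho\le\rho_0$ when $N\ge d^{1/c}$. For $\rho\le c/\log^3(Nd)$ it holds as soon as $N\ge\kappa^3$.

**Comparison with the Earlier Bounds.** In the setting of (c), we keep the width $\tilde O(\kappa)$ of Kim et al. and reduce the depth from $\tilde O(N)$ to the optimal $\tilde O(\sqrt{N/\kappa})$. This divides the last line of (2) by $\sqrt{\kappa N}$. For $\rho\le1/\sqrt d$, part (ii) with $W=2$ gives $P=\tilde O(d+\sqrt N)$ without any error, which improves the second line of (2).

**Outside the Admissible Range.** A rearrangement of construction (i) gives $P=\tilde O(\kappa d+\kappa^2\sqrt N)$ for all $N$, $d$ and $\rho\le\rho_0$; see Appendix B.2. We do not claim that this bound is optimal.

## 5 Key Proof Ideas

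### 5.1 Proof Sketch for Theorem 3.1

We draw a sample of inputs and group the networks by how each unit orders its pre-activations on the sample. A pre-activation is a linear form in the products of weights along paths, and its coefficients are bounded integers. The inference argument of Kane et al. [2017] therefore shows that these orderings determine the activations on most new inputs.

The sample needs about $P^{O(L)}$ points. The usual growth bound, of order $m^{PL}$ on $m$ points, would then lose a factor $L$. We combine the layerwise count of Bartlett et al. [2019] with a reduction that goes back to Warren [1968], so that the exponent of $m$ is only $2P$.

The hard dataset consists of $N/2$ independent pairs. By Proposition 3.3, each family serves it with probability $e^{-\Omega(\kappa N)}$.

### 5.2 Proof Sketch for Theorem 4.1

**Many Low-Dimensional Views.** We apply the randomized Hadamard transform of Ailon and Chazelle [2009] and keep $\tilde O(\kappa)$ short blocks of coordinates. Each block preserves the separation of the data. A perturbation can be large in some blocks, but it is small on average. It is therefore enough to estimate distances to the data within each block and average the results.

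**Many Comparisons in One Integer.** After rounding, a small automaton can test whether a block is close to a given data point. The Chinese remainder theorem merges the transition matrices of $h$ automata into one integer matrix. We add the results of $N/h$ such batches and decode the sum by one long division. This uses the bit extraction of Bartlett et al. [1998], at depth $\tilde O(h)$.

**Using Dense Layers Fully.** As in table-lookup constructions for ordinary memorization, $O(W)$ neurons can select one of $W^2$ stored items by its row and column. For (ii), we use locality-sensitive hashing [Indyk and Motwani, 1998] with several probes [Panigrahy, 2006], so that only one batch in $W^2$ has to be evaluated. For (iii), most blocks of the input lie in the same grid cell as those of the data point, and one lookup per block suffices.

## 6 Conclusion

At a given depth, robustness multiplies the cost of memorization by $\kappa=1+\rho^2d$. It also forces width of order $\kappa$. For networks of equal hidden widths, the two effects combine into the optimal size $\kappa^{3/2}\sqrt N$.

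We have not determined the optimal $P$ when the depth is unrestricted and the hidden widths may differ, or outside the ranges of Corollary 4.2. Our upper bounds are also not uniform as $\rho\to1$. Like earlier constructions of sublinear size, ours use weights of very high precision.

## A Proofs for Section 3

### A.1 Proof of Theorem 3.1

**Step 1** (A Random Dataset). Let $k=\lfloor N/2\rfloor$, take $G$ and $Q$ from Proposition 3.3, and put $o_l=3Gl\mathbf 1$. For $l\in[k]$, draw $u_l$ independently and uniformly from $Q$, and let $u_l'=u_l+G\mathbf 1\bmod 2G$. Give $o_l+u_l$ the label $2$ and $o_l+u_l'$ the label $1$. If $N$ is odd, add $o_{k+1}$ with label $1$.

The points of a pair differ by exactly $G$ in every coordinate. Any other two points differ by more than $G$ in every coordinate. Hence $\epsilon_{\mathcal D}=G\sqrt d/2$ and $R\le6k\le3N$.

Let $\nu$ be uniform on $\bigcup_{l\in[k]}(o_l+Q)$. The coordinates of these points are at most $B=12dN$.

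**Step 2** (One Family). Suppose $\mathcal C$ decides a set of $\nu$-measure at least $3/4$. For at least $k/2$ indices $l$, it decides at least half of $o_l+Q$. For each such $l$ there is $X_l\subseteq Q$ of density at least $1/4$ such that all members of $\mathcal C$ predict one and the same class throughout $o_l+X_l$.

If some member of $\mathcal C$ classifies all the balls correctly, the point of the other class in pair $l$ must be at distance at least $\rho\epsilon_{\mathcal D}$ from $o_l+X_l$. Both $u_l$ and $u'_l$ are uniform, and the pairs are independent. By Proposition 3.3, $\mathcal C$ has such a member with probability at most $e^{-c_1\kappa k/2}$.

**Step 3** (Union Bound). Let $T=\lfloor c_2\kappa N/\log(Nd)\rfloor$ for a small $c_2\in(0,1)$, so that $T\le2Nd$. Up to relabeling, there are at most $((T+d+1)T+1)^T$ templates with at most $T$ edges. Apply Proposition 3.2 to those whose number of edges times depth is at most $T$. This gives $\exp(O(T\log(Nd)))$ families in total. If $c_2$ is small enough, some dataset is robustly classified by no member of any of them.

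Let $f$ be a depth-$L$ robust memorizer of this dataset. Delete its zero weights, and then repeatedly delete hidden units without incoming edges. This represents $f-3/2$ by a template of depth at most $L$ with at most $P_0+1\le2P_0$ edges. Therefore
$$2P_0L\ge T+1>c_2\kappa N/\log(Nd).\qquad\square$$

### A.2 Proof of Proposition 3.2

For a list $S=(x_1,\dots,x_m)$ of inputs, the *order pattern* of $\theta$ records the signs, in $\{-,0,+\}$, of all $z_a(x_i;\theta)$ and all $z_a(x_i;\theta)-z_a(x_j;\theta)$. Let $\mathcal C_S(\theta)$ be the set of weight vectors with the same order pattern as $\theta$.

**Step 1** (Expansion Along Paths). For each unit $a$,
$$z_a(x;\theta)=\langle v_a(\theta),h_a(x;\theta)\rangle,$$
where the coordinates are indexed by the paths from a source to $a$. A coordinate of $v_a$ is the product of the weights on its path. A coordinate of $h_a$ is the value at the source if every interior unit $b$ of the path has $z_b(x;\theta)>0$, and is zero otherwise. After padding, $h_a\in\mathbb Z^n\cap[-B,B]^n$ with $n=(P+1)^L$.

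Given $v\in\mathbb R^n$, say that $h$ is *inferred* from $h_1,\dots,h_m$ if the following holds: every $v'$ that gives the same signs as $v$ to all $h_i$ and all $h_i-h_j$ satisfies $1[\langle v',h\rangle>0]=1[\langle v,h\rangle>0]$.

Fix $\theta$. Suppose that for every $a$, with $v=v_a(\theta)$, the vector $h_a(x;\theta)$ is inferred from the vectors $h_a(x_i;\theta)$. We claim that $\mathcal C_S(\theta)$ decides $x$.

Any $\theta'\in\mathcal C_S(\theta)$ activates the same units as $\theta$ on $S$. Thus $h_a(x_i;\theta')=h_a(x_i;\theta)$, and $v_a(\theta')$ is an eligible $v'$. Now take the units in topological order. If $\theta$ and $\theta'$ activate the same ancestors of $a$ at $x$, then $h_a(x;\theta')=h_a(x;\theta)$. By inference they also agree on whether $z_a>0$. This proves the claim.

**Step 2** (A Random Sample). Let $m_0=100n^2B$ and $m=16Pm_0$, and draw $x,x_1,\dots,x_m$ independently from $\nu$. Fix a unit. By Lemma A.1, fewer than $2m_0$ of its $m+1$ vectors fail to be inferred from the others. By exchangeability, the vector of $x$ fails with probability at most $2m_0/(m+1)$.

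There are at most $P$ units, so $x$ is undecided with probability at most $1/8$. By Markov's inequality, with probability at least $1/2$ over $S$, the set $\mathcal C_S(\theta)$ decides inputs of measure at least $3/4$. In that case call $S$ *good* for $\theta$.

**Step 3** (Counting). Whether $S$ is good for $\theta$ depends only on the order pattern of $\theta$ on the whole support of $\nu$. By Lemma A.2, the logarithm of the number of these patterns is polynomial in $P,d,B$; note that $L\le P$. Hence polynomially many independent samples include, with positive probability, a good one for every $\theta$.

By Lemma A.2 again, each sample has $\exp(O(PL\log(PB)))$ order patterns, because $\log m=O(L\log(PB))$. The sets $\mathcal C_S(\theta)$, with $S$ one of these samples and good for $\theta$, form the required cover. $\square$

### A.3 Proof of Proposition 3.3

The probability is at most $3/4$, since $u\in X$ with probability at least $1/4$. It suffices to prove the further bound $4e^{-\rho^2d/64}$, for which we may assume $\rho^2d\ge1$. Then $\mu:=\rho G\sqrt d/2\ge2\sqrt d$.

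Let $g$ be standard Gaussian in $\mathbb R^d$, and let $\Phi$ be the normal distribution function. The map $\Psi(g)=(2G\Phi(g_j))_j$ is $G$-Lipschitz, and $u=\lfloor\Psi(g)\rfloor$ is uniform on $Q$. Consequently the sets $\{g:u\in X\}$ and $\{g:\operatorname{dist}(u,X)\ge\mu\}$ are at distance at least
$$(\mu-\sqrt d)/G\ge\rho\sqrt d/4.$$
The Gaussian measures of two Borel sets at distance $r$ have product at most $e^{-r^2/4}$ [Maurey, 1991]. The first set has measure at least $1/4$, which gives the bound. $\square$

### A.4 Lemmas for Appendix A

The first lemma is the pigeonhole argument of Kane et al. [2017]. We include it to cover zero values.

**Lemma A.1.** *Let $m_0=100n^2B$ and $v\in\mathbb R^n$. In any list of $2m_0$ vectors from $\mathbb Z^n\cap[-B,B]^n$, one is inferred from the others.*

*Proof.* Either $m_0$ of the vectors have $\langle v,h\rangle>0$, or $m_0$ have $\langle v,h\rangle\le0$. In the second case negate them. Order them so that $0\le\langle v,h_1\rangle\le\dots\le\langle v,h_{m_0}\rangle$, and put $g_j=h_{j+1}-h_j$.

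Since $2^{m_0-1}>(4Bm_0+1)^n$, two different subsets of the $g_j$ have the same sum. Thus $g_p=\sum_{j<p}\gamma_jg_j$ for some $p$ and some $\gamma_j\in\{-1,0,1\}$. It follows that
$$h_{p+1}=h_1+\sum_{j<p}(1+\gamma_j)g_j .$$
If $v'$ respects the signs and comparisons of $h_1,\dots,h_p$, then $\langle v',h_{p+1}\rangle\ge\langle v',h_1\rangle$. The right side is positive in the first case and nonnegative in the second. $\square$

The reduction to connected components in the next proof is classical; see Warren [1968] and Anthony and Bartlett [1999, Chapter 7].

**Lemma A.2.** *A template with $P$ edges and depth $L$ has at most $(5Pm^2)^P(30P^3)^{P(L+1)}$ order patterns on $m$ inputs.*

*Proof.* An order pattern is the sign vector of $M\le Pm^2$ locally Lipschitz functions $\varphi_i(\theta)$, each involving at most two inputs. Choose one representative $\theta$ for each pattern. Choose $t_i^-<0<t_i^+$ smaller in absolute value than all nonzero values at the representatives, and list the functions $\varphi_i-t_i^\pm$ as $\psi_1,\dots,\psi_{2M}$.

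A locally Lipschitz map $\mathbb R^P\to\mathbb R^{P+1}$ has an image of measure zero. We may therefore choose the thresholds so that no $P+1$ of the $\psi_j$ vanish together. Distinct representatives give distinct strict sign vectors $\varsigma\in\{\pm1\}^{2M}$ for the $\psi_j$.

For each such $\varsigma$, consider the nonempty closed set $K=\{\theta:\varsigma_j\psi_j(\theta)\ge0\text{ for all }j\}$. Choose a point of $K$ at which the set $J$ of vanishing functions is maximal. Let $Z$ be the component of $\{\psi_j=0\text{ for all }j\in J\}$ through this point.

By maximality, no $\psi_j$ with $j\notin J$ vanishes on $Z\cap K$. Thus $Z\cap K$ is both open and closed in $Z$, and equals $Z$. It follows that $\varsigma$ is determined by $J$, $Z$ and $\varsigma|_J$. The number of choices of $J$ and $\varsigma|_J$ is at most
$$\sum_{j\le P}\binom{2M}j2^j\le(5Pm^2)^P.$$

It remains to count the components $Z$ for a fixed $J$. We use the following bound of Basu et al. [2005]. For $k$ polynomials of degree at most $L$ in $P$ variables, the realizations of all sign conditions have altogether at most
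$$\sum_{j=0}^P\binom kj4^jL(2L-1)^{P-1}\le(10kL)^P$$
connected components.

The equations in $J$ involve at most $2P$ inputs. Sort the units into $L$ levels by the length of the longest path reaching them. Once the activations on these inputs are fixed at the earlier levels, the pre-activations at the next level are at most $2P^2$ fixed polynomials of degree at most $L$. Hence there are at most $(20P^2L)^{PL}$ activation patterns on these inputs.

For each activation pattern, the solutions having that pattern are described by sign conditions on at most $3P^2$ such polynomials. They form at most $(30P^2L)^P$ components. Multiplying and using $L\le P$ completes the proof. $\square$

## B Proofs for Section 4

Translate and scale so that $x_1=0$ and $\epsilon_{\mathcal D}=1$. Every relevant input has the form $x=x_i+e$ with $\|e\|<\rho$, and so $\|x\|\le R+1$.

We use two elementary operations throughout.

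- **Carrying.** A value passes through a layer as $\sigma(t)-\sigma(-t)$. We join subnetworks through such layers, so their nonzero counts add up to a constant factor.
- **Gating.** The Hamming distance $H$ from a variable bit string to a fixed string is affine in the bits. For $0\le t\le B$, the neuron $\sigma(t-BH)$ returns $t$ if the strings agree and $0$ otherwise.

The three supporting lemmas are in Appendix B.6.

### B.1 Reduction to Proximity Tests

Put $\delta=1-\rho_0$, $J=\lceil14/\delta\rceil$ and $\alpha=1/J$. Lemma B.2 with $\rho_*=\rho_0$ gives $K=O(\kappa)$ linear maps $\Gamma_u:\mathbb R^d\to\mathbb R^s$, called *views*, with $s=\tilde O(1)$.

Set $\lambda=\alpha/\sqrt s$ and $Z=\sqrt{2d}\,(R+1)$. Let $b$ be the least integer with $2^b\lambda\ge2Z+\lambda$. A point of $\mathcal Q=\{0,\dots,2^b-1\}^s$ has $\ell=sb=\tilde O(1)$ binary digits.

A *proximity test* consists of a set $\mathcal P\subseteq\mathcal Q$ of at most $N$ points and a radius $r\in(0,2]$. Write $D(q)=\lambda\operatorname{dist}(q,\mathcal P)$, where the distance to the empty set is infinite. A network *solves* the test if, given the digits of any $q\in\mathcal Q$, it returns a bit that is $1$ when $D(q)\le r$ and $0$ when $D(q)>r+\alpha$.

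**Proposition B.1.** *There are $\tilde O(\kappa)$ proximity tests such that any networks solving them give a $\rho$-robust memorizer when placed between a fixed initial stage and a fixed final stage. These two stages have depth $\tilde O(1)$. They can be built either with $\tilde O(d+\kappa)$ nonzero parameters or with width $\tilde O(\kappa)$.*

*Proof.* **Stage I** (Rounding). Let $\gamma=\lambda/(sJ)$. For each view $u$ and shift $t\in\{0,\dots,sJ-1\}$, define
$$q_{u,t}(x)=\big\lfloor(\Gamma_ux+(Z+t\gamma)\mathbf 1)/\lambda\big\rfloor\in\mathcal Q .$$
Lemma B.3 computes its digits exactly unless some coordinate of the numerator has its remainder modulo $\lambda$ in $(\lambda-\gamma,\lambda)$. In that case call the shift *bad*. Each coordinate makes at most one shift bad, so for every $x$ and $u$ at most a fraction $\alpha$ of the shifts are bad. Moreover,
$$\big\|\lambda(q_{u,t}(x)-q_{u,t}(x_k))-\Gamma_u(x-x_k)\big\|\le\lambda\sqrt s=\alpha\quad\text{for all }k.\tag{3}$$

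**Stage II** (Estimating Distances). Fix a position in the binary expansion of the labels. Let $A$ be the set of indices whose label has digit $1$ there, and put
$$\Delta_u=\min\Big\{2,\ \min_{k\in A}\|\Gamma_u(x-x_k)\|\Big\}.$$
For $j\in[2J]$, run the test with $\mathcal P=\{q_{u,t}(x_k):k\in A\}$ and $r=j\alpha$ on the computed digits of $q_{u,t}(x)$. Call its output $T_{u,t,j}$, and set
$$E_{u,t}=\alpha\sum_{j=1}^{2J}\big(1-\operatorname{clip}(T_{u,t,j})\big)\in[0,2].$$

If $t$ is not bad, then $\min\{2,D\}-2\alpha\le E_{u,t}\le\min\{2,D\}$, where $D=D(q_{u,t}(x))$. By (3), $|E_{u,t}-\Delta_u|\le3\alpha$. For a bad shift the error is at most $2$. The average $E$ of all $E_{u,t}$ is therefore within $5\alpha$ of $\frac1K\sum_u\Delta_u$.

**Stage III** (Reading the Label). Let $x=x_i+e$. Lemma B.2(b) and the Cauchy–Schwarz inequality give $\frac1K\sum_u\|\Gamma_ue\|\le1-\delta$.

If $i\in A$, then $\Delta_u\le\|\Gamma_ue\|$, so
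$$E\le1-\delta+5\alpha\le1-\delta/2.$$
If $i\notin A$, then $\Delta_u\ge2-2\alpha-\|\Gamma_ue\|$ by Lemma B.2(a), so
$$E\ge1+\delta-7\alpha\ge1+\delta/2.$$
Thus $\operatorname{clip}((1+\delta/2-E)/\delta)$ is exactly the chosen digit of $y_i$. A linear combination of the $O(\log N)$ digits gives $y_i$. The size bounds follow from Lemmas B.2 and B.3. $\square$

### B.2 Proof of Theorem 4.1(i)

A *program* with $w$ states reads bits $\beta_1,\dots,\beta_\ell$ in order. It starts in state $1$, applies at step $k$ a map $[w]\to[w]$ determined by $k$ and $\beta_k$, and accepts if it ends in state $1$. A *batch* is a list of $h$ programs. We fill incomplete batches with dummy programs that always reject.

**Stage I** (One Program per Point). Fix a test and a point $z\in\mathcal P$. We construct a program that accepts exactly when $\lambda\|q-z\|\le r+\alpha$. Equivalently, it accepts when $\|q-z\|^2\le\tau$, where $\tau=\lfloor(r+\alpha)^2/\lambda^2\rfloor\le9s/\alpha^2$.

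The program reads one coordinate at a time, starting with the most significant digit. It stores the sum of squared differences over the completed coordinates. It also stores the difference between the prefixes of the current coordinates of $q$ and $z$.

Reading a digit doubles the prefix difference and adds $-1$, $0$ or $1$, which never decreases its absolute value. The program may therefore reject permanently once either stored number exceeds $\tau$ in absolute value. Hence $w=O(\tau^2)=\tilde O(1)$ states suffice.

**Stage II** (Evaluating All Programs). Split the programs into at most $\lceil N/h\rceil$ batches. Lemma B.4(a) with $W=1$ computes the value of each batch with depth and size $\tilde O(1)$. Compute these values in parallel, add them, and apply Lemma B.4(b). This solves the test with depth $\tilde O(h)$ and $\tilde O(N/h+h)=\tilde O(N/h)$ nonzero parameters. Running the tests of Proposition B.1 in parallel proves (i). $\square$

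Alternatively, take $h=\lfloor\sqrt N\rfloor$ and evaluate the batches of each test one after another. Each test then has width $\tilde O(1)$ and depth $\tilde O(\sqrt N)$. This gives the bound $P=\tilde O(\kappa d+\kappa^2\sqrt N)$ stated in Section 4.

### B.3 Proof of Theorem 4.1(ii)

Round $W$ up to a power of two, and put $h=\lceil\sqrt{\kappa N}/W\rceil$ and $\zeta=1/(100W^2)$. Fix a test with $\mathcal P\ne\emptyset$. Call $z\in\mathcal P$ a *witness* for $q$ if $\lambda\|q-z\|\le r+\alpha$. We will run the programs of Appendix B.2 on a small subset of $\mathcal P$ chosen according to $q$. This solves the test provided the subset contains a witness whenever $D(q)\le r$.

**Stage I** (Hashing). We use the binary hash of Boufounos [2012],
$$q\mapsto\lfloor\lambda\langle g,q\rangle+\xi\rfloor\bmod2,$$
with $g$ standard Gaussian and $\xi$ uniform on $[0,2)$. Given $t=\lambda\langle g,q-z\rangle$, the bits of $q$ and $z$ differ with probability $\operatorname{dist}(t,2\mathbb Z)$. Taking expectations in the Fourier series of this function shows that, for $v=\lambda\|q-z\|$, they differ with probability
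$$\chi(v)=\frac12-\frac4{\pi^2}\sum_{k\ge1\text{ odd}}\frac{e^{-\pi^2k^2v^2/2}}{k^2}.$$
The function $\chi$ is continuous, strictly increasing and smaller than $1/2$. Hence $\eta=\min_{0\le v\le2}(\chi(v+\alpha)-\chi(v))$ is positive and depends only on $\rho_0$.

Let $\phi(q)$ consist of $m=\lceil2\eta^{-2}\ln(1/\zeta)\rceil$ independent hash bits, and put $n=2^m$. Then $W^2\le n=O(W^{C_1})$ with $C_1=4\eta^{-2}$.

Call a string *listed* if its Hamming distance from $\phi(q)$ is at most $(\chi(r)+\eta/2)m$. For fixed $q$, Hoeffding's inequality bounds each of the following by $e^{-m\eta^2/2}\le\zeta$:

1. the probability that $\phi(z)$ is not listed, when $\lambda\|q-z\|\le r$;
2. the probability that $\phi(z)$ is listed, when $z$ is not a witness;
3. the fraction of all $n$ strings that are listed.

For the third bound we use $1/2\ge\chi(r)+\eta$.

**Stage II** (Choosing the Subset). Divide $\mathcal P$ into buckets according to $\phi$. Split each bucket into as few *parts* of size at most $\lceil N/n\rceil$ as possible. A bucket with $k$ points gives at most $1+kn/N$ parts. After adding empty parts, there are exactly $2n$. Partition them uniformly at random into groups of $W^2$ parts.

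Call a nonempty part listed if its hash value is listed. On input $q$, select from each group its first listed part, or its first part if none is listed. This choice depends only on $\phi(q)$. In addition, draw $1/\zeta$ points from $\mathcal P$ with replacement, and always select the resulting set.

Fix $q$ with $D(q)\le r$. We claim that a witness is selected with probability at least $1/2$. If $q$ has at least $\zeta N$ witnesses, the additional sample misses all of them with probability at most $1/e$.

Otherwise, the expected number of points with a listed hash value is at most $2\zeta N$. The expected number of listed parts is then at most $\zeta n+2\zeta n=3\zeta n$. Choose $z\in\mathcal P$ with $\lambda\|q-z\|\le r$. Any other given part shares a group with the part of $z$ with probability at most $W^2/(2n)$. Therefore $z$ fails to be selected with probability at most
$$\zeta+3\zeta n\cdot\frac{W^2}{2n}<\frac12 .$$

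Make $\ell+2$ independent copies of the construction. Since $|\mathcal Q|=2^\ell$, with probability at least $3/4$ every $q$ with $D(q)\le r$ has a witness selected in some copy. By Markov's inequality, with probability at least $1/2$ all the Gaussian vectors have norm $\tilde O(1)$. Fix an outcome with both properties.

**Stage III** (One Copy as a Network). To compute a hash bit, add an even integer that makes its argument nonnegative on $\mathcal Q$, and apply Lemma B.3 with divisor $1$. Since $\mathcal Q$ is finite, some $\gamma>0$ makes this exact for every $q$. Thus $\phi(q)$ is computed with width and depth $\tilde O(1)$.

Process the $2n/W^2$ groups one after another. For each group, compute the binary address of the selected part by scanning the $n$ possible values of $\phi(q)$ with gates. This takes depth $O(n)$ and width $\tilde O(1)$.

Each part consists of $\lceil N/(nh)\rceil$ batches, after padding. For each batch position in turn, use Lemma B.4(a) to evaluate that batch of the selected part, and add its value to a running sum. Finally, add the value of one batch for each sampled point. The width is $\tilde O(W)$, and the depth is
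$$\tilde O\Big(\frac n{W^2}\Big(n+\frac N{nh}\Big)+W^2\Big)=\tilde O\Big(n^2+\frac N{W^2h}\Big).$$
The sum involves at most $2N$ programs other than dummies.

**Stage IV** (Scheduling). Over all tests there are $\tilde O(\kappa)$ copies. Run Stage III for them *consecutively*, carrying all input digits and all sums. This adds $\tilde O(\kappa)\le\tilde O(W)$ to the width. Then apply Lemma B.4(b) to all the sums *in parallel*, with width $\tilde O(\kappa)$ and depth $\tilde O(h)$. For each test, clip the sum of the answers of its copies.

Since $\kappa N/W^2\le h^2$, the total depth is $\tilde O(\kappa n^2+h)$. Take $c\le1/(4C_1+4)$. Then
$$\kappa n^2=O(W^{2C_1+1})=O(\sqrt N/W)=O(h),$$
and Proposition B.1 completes the proof. $\square$

### B.4 Proof of Theorem 4.1(iii)

We may assume $W\le\kappa+\sqrt{\kappa N}$, and then round $W$ up to a power of two. Apply Lemma B.2 with $\alpha=1/4$ and $\rho_*=1/(400s^{3/2})$. Since $s=O(\log^2(Nd))$, the hypothesis gives $\rho\le\rho_*$ when $c$ is small. We obtain $K=\tilde O(\kappa)$ views. Repeating all views equally often, we may assume $K\ge200\ln N$.

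**Stage I** (One Table per View). Put $\lambda=1/\sqrt s$ and $r=\lambda/(100s)=4\rho_*$, and take $Z$ as before. For each view draw $\xi_u$ uniformly from $[0,\lambda)^s$, and define
$$q_u(x)=\lfloor(\Gamma_ux+Z\mathbf 1+\xi_u)/\lambda\rfloor.$$
A grid cell has diameter $1$, whereas differently labeled data points are at least $3/2$ apart in every view. They therefore lie in different cells.

Let $n\in[25N,50N)$ be a power of two. If $\beta_1,\beta_2,\dots$ are the $\tilde O(1)$ digits of $q_u(x)$, define the *address* of $x$ in view $u$ as $\sum_kg_{u,k}\beta_k\bmod n$, with independent uniform $g_{u,k}\in\{0,\dots,n-1\}$. Two different digit strings receive the same address with probability $1/n$.

Call a view *good* for $i$ if both of the following hold:

- every coordinate of $\Gamma_ux_i+Z\mathbf 1+\xi_u$ is more than $2r$ from $\lambda\mathbb Z$;
- no data point with another label shares the address of $x_i$.

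Each view is good with probability at least $1-4rs/\lambda-N/n\ge0.92$, independently of the others. By Hoeffding's inequality and a union bound, we can fix the random choices so that every $i$ has at least $0.85K$ good views.

At each address, the table of view $u$ stores the common label of the data points there. It stores $0$ if there are no such points or their labels differ.

Let $x=x_i+e$. By Lemma B.2(b), at most $K/16$ views have $\|\Gamma_ue\|>r$. In every other good view, $x$ lies in the cell of $x_i$, more than $r$ from its boundary. There, Lemma B.3 with $\gamma=r$ computes $q_u(x)$ exactly, and a second application computes the digits of its address. Hence more than $3K/4$ views address the entry $y_i$.

For each digit of the label, clip the $K$ retrieved values and let $E$ be their average. Then $\operatorname{clip}(2E-1/2)$ is that digit of $y_i$, whatever the remaining views return.

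**Stage II** (Retrieving the Entries). We must read one entry from each of $K'=K\lceil\log(C+1)\rceil$ tables of $n$ bits. Let $h\ge1$ and $g\ge1$ be the least powers of two with $h\ge\sqrt{K'n}/W$ and $g\ge h/K'$. Then $gW^2h\ge n$.

Split the digits of an address into four indices $(t,j,k,l)\in[g]\times[W]\times[W]\times[h]$. For each table, store the $h$ entries with given $(t,j,k)$ as the binary digits of an integer $A_t(j,k)$.

Process the tables, and the $g$ values of $t$ within each table, consecutively. In one round, the first layer forms $W$ indicators, one for each $j$, of the event that the address begins with $(t,j)$. The second layer multiplies them by $A_t$ and gates its $W$ outputs by $k$. Their sum is added to a register belonging to this table. After $K'g$ rounds, every register with a valid address holds the addressed integer.

Now extract the $h$ digits of all registers in parallel by Lemma B.3. Gate each digit by $l$ as it appears, and accumulate the result. Each output depends only on its own address, so an inexact address cannot affect another view. The width is $\tilde O(W+K')=\tilde O(W)$, and the depth is
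$$O(K'g+h)=O(K'+h)=\tilde O\big(\kappa+\sqrt{\kappa N}/W\big).\qquad\square$$

### B.5 Proof of Corollary 4.2

**(a)** Combine Theorems 3.1 and 4.1(i), noting that $d\le\sqrt N\le\kappa N/L$.

**(b)** Parts (ii) and (iii) of Theorem 4.1 give the stated depth. Their parameter count is $\tilde O(\kappa d+W\sqrt{\kappa N})=\tilde O(W\sqrt{\kappa N})$, which is optimal at that depth by Theorem 3.1.

A network of width at most $W$ has $P=O(Wd+W^2L)$. Theorem 3.1 therefore gives $d\,WL+(WL)^2=\tilde\Omega(\kappa N)$. Since $d\le\sqrt{\kappa N}$, we obtain $WL=\tilde\Omega(\sqrt{\kappa N})$.

**(c)** For the upper bound, take $W=\kappa$ in (b) and pad the hidden layers to a common width.

For the lower bound, we use the case $N=d+1$ of Proposition 3.2 of Kim et al. [2025]. It concerns the dataset with one label at the origin and the other at the $d$ standard basis vectors. Every $\rho$-robust memorizer of this dataset has first hidden width at least $\rho^2d$.

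Scale this dataset by $G\sqrt d$ and translate it by $-2G\sqrt d\,\mathbf 1$. Join it to the dataset of Appendix A.1 with $N-d-1\ge N/2$ points. Both parts and their union have separation $G\sqrt d/2$, and the union has spread at most $10N$.

A robust memorizer of the union with common hidden width $W$ satisfies $W\ge\kappa/2$ and $PL=\tilde\Omega(\kappa N)$. If $L\le2$, then $P=\tilde\Omega(\kappa N)$, which suffices because $N\ge\kappa$. If $L\ge3$, then $P\ge(L-2)W^2\ge L\kappa^2/12$, and so
$$P^2\ge PL\kappa^2/12=\tilde\Omega(\kappa^3N).\qquad\square$$

### B.6 Lemmas for Appendix B

**Lemma B.2** (Views). *For $\alpha\in(0,1)$ there is $s=O(\alpha^{-2}\log^2(Nd))$ with the following property. For every $\rho_*\in[\rho,1)$, there are $K\le1+2\rho^2d/\rho_*^2$ linear maps $\Gamma_u:\mathbb R^d\to\mathbb R^s$, each of norm at most $\sqrt{2d}$, such that:*

*(a) $\|\Gamma_u(x_i-x_j)\|\ge2(1-\alpha)$ for all $u$, whenever $y_i\ne y_j$;*

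*(b) $\frac1K\sum_u\|\Gamma_ue\|^2\le\rho_*^2$ whenever $\|e\|\le\rho$.*

*Together, the maps can be computed by one layer of width $2Ks$, or with $\tilde O(d+s)$ nonzero parameters and depth $O(\log(2d))$.*

*Proof.* Let $s$ be a sufficiently large power of two of the stated order. If $s\ge d$, take $K=1$ and pad the input with zeros.

Otherwise pad the input to dimension $d'=2^{\lceil\log d\rceil}$. Let $H$ be the orthogonal Hadamard matrix and $\Sigma$ a diagonal matrix of random signs. Consider the at most $N^2$ unit vectors $v$ in the directions $x_i-x_j$. By Hoeffding's inequality and a union bound, some $\Sigma$ satisfies
$$d'(H\Sigma v)_k^2\le\Lambda=O(\log(Nd))\quad\text{for all }v\text{ and }k.$$

Partition the coordinates at random into blocks of size $s$. Let $\Gamma_u$ be $\sqrt{d'/s}$ times the $u$-th block of $H\Sigma$. Then $\|\Gamma_uv\|^2$ is the mean of $s$ samples, drawn without replacement, from numbers in $[0,\Lambda]$ with mean $1$. The Chernoff bound applies to such samples [Hoeffding, 1963, Theorem 4], and gives
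$$\Pr\big[\|\Gamma_uv\|^2<1-\alpha\big]\le e^{-\alpha^2s/(2\Lambda)}<1/(N^2d').$$
Thus some partition satisfies (a) in every block.

Keep $K=\lceil\rho^2d'/(s\rho_*^2)\rceil\le d'/s$ blocks. Orthogonality gives $\frac1K\sum_u\|\Gamma_ue\|^2\le d'\rho^2/(Ks)\le\rho_*^2$. The sparse implementation is the fast Hadamard transform. $\square$

**Lemma B.3** (Long Division). *Let $0<\gamma\le\lambda$ and $b\in\mathbb N$. There is a network of depth $O(b)$ that, for every $t\in[0,2^b\lambda)$ with $t\bmod\lambda\le\lambda-\gamma$, produces the $b$ digits of $\lfloor t/\lambda\rfloor$ one after another, followed by $t\bmod\lambda$. Its width is constant, apart from any digits that are kept. For integers $t$ and $\lambda$, one can take $\gamma=1$.*

*Proof.* For $j=b-1,\dots,0$, compute $\beta_j=\operatorname{clip}(1+(t-2^j\lambda)/\gamma)$ and replace $t$ by $t-2^j\lambda\beta_j$. The remainder modulo $\lambda$ is preserved. At each step, therefore, either $t\ge2^j\lambda$ or $t\le2^j\lambda-\gamma$, and $\beta_j$ is the correct digit. $\square$

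**Lemma B.4** (Packed Programs). *Consider batches of $h$ programs with $w$ states that read the same $\ell$ bits, where $w,\ell=\tilde O(1)$ and $h=O(N)$. To each batch and input one can assign a nonnegative integer, its value, with the following properties.*

*(a) Let $W$ be a power of two, and fix $W^2$ batches. A network of width $O(wW+\ell)$ and depth $O(\ell)$ maps the input bits and the binary address of one of these batches to its value.*

*(b) Let $S$ be a sum of the values of $N^{O(1)}$ batches, which together contain at most $2N$ programs other than dummies. A network of constant width and depth $\tilde O(h)$ maps $S$ to $1$ if one of these programs accepts, and to $0$ otherwise.*

*Proof.* Let $p_1,\dots,p_h$ be the first $h$ primes above $2N$, and let $M$ be their product. Chebyshev's estimates give $\log M=O(h\log N)$.

Fix a batch. By the Chinese remainder theorem, for each step $k$ and bit $\beta$ there is a matrix $A_{k,\beta}\in\{0,\dots,M-1\}^{w\times w}$ that is congruent modulo each $p_j$ to the $0$–$1$ transition matrix of the $j$-th program. Put $V_0=(1,0,\dots,0)^\top$ and $V_k=A_{k,\beta_k}V_{k-1}$. Define the value to be the first entry of $V_\ell$.

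The entries of $V_k$ lie in $[0,(wM)^k]$. Modulo $p_j$, the value is $1$ if the $j$-th program accepts and $0$ otherwise.

For (a), index the batches by $(i,i')\in[W]^2$. Each step uses three layers, whose gates have $B=(wM)^\ell$.

1. Form $2W$ vectors $Y_{i,\beta}$. The vector $Y_{i,\beta}$ equals $V_{k-1}$ if $i$ is the first half of the address and $\beta=\beta_k$, and is zero otherwise.
2. For each $i'$, form $\sum_{i,\beta}A^{(i,i')}_{k,\beta}Y_{i,\beta}$, gated by whether $i'$ is the second half of the address.
3. Add these $W$ vectors. The result is $V_k$ for the addressed batch.

The input and address bits are carried alongside.

For (b), $S$ is congruent modulo $p_j$ to the number of accepting programs in position $j$. This number is at most $2N<p_j$. Hence $M$ divides $S$ exactly when no program accepts. Since $S$ has $\tilde O(h)$ binary digits, Lemma B.3 computes $\operatorname{clip}(S\bmod M)$ within the stated size. $\square$
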